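# Asking Only Legal Questions: The Query Complexity of Learning Action Models Under State Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many plan outcome queries are needed to learn a black-box agent's action model when its simulator accepts only states that satisfy known invariants. We consider deterministic, fully observable agents with $n$ state variables, $m$ actions, unconditional effects, and conjunctive preconditions of size at most $k$. One applicable state is given for each action. Invariants come from a fixed finite constraint language that includes constants, and the lower bounds assume that $n$ is at least a constant multiple of $k$.

Over every finite value domain we prove a decidable trichotomy. Either $O(mn)$ queries suffice, or the cost is exponential in $k$ but at most linear in $n$, or the cost is $m\,(\Theta(n/k))^k$, as for exhaustive search. For Boolean variables we sharpen this to four cases with matching bounds. In particular, mutex invariants allow $m(n+1)$ queries, whereas exactly-one invariants force exhaustive search in the worst case. The upper bounds use one-step plans, and the lower bounds allow randomization and plans of any length.

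## 1 Introduction

A user who cannot inspect an AI system may still find out what it can do by questioning it. Verma, Marpally, and Srivastava (2021) formalized this as *agent interrogation*. An assessment module chooses a state and a plan, and a simulator reports how far the agent gets and where it ends up. They give a bound of $O(mn)$ queries for their algorithm, AIA, with $m$ actions and $n$ instantiated predicates. When a plan fails, AIA finds a state where the failed action is applicable and then edits states one predicate at a time.

Such edits need not describe a possible situation. In this framework the predicates are user-defined functions of simulator states, so some combinations of their values may never occur.

Consider an operator who has seen a robot ship $r$ parcels packed in one box and wants to know whether the robot requires this. Her vocabulary is the predicate $\mathit{same\_box}(x,y)$, which shipping does not change. If she could falsify one atom at a time, one query per atom would settle the matter. However, $\mathit{same\_box}$ is an equivalence relation. For each split of the parcels into two groups, there is a robot that only requires each group to share a box. It behaves like the strict robot on every packing except that split. To be certain, she must try all $2^{r-1}-1$ splits.

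This paper determines which languages of invariants permit a linear number of queries, and what the others cost. For Boolean variables and preconditions of size at most $k$, every finite language with constants has one of the following four worst-case costs, once $n/k$ exceeds a constant.

| Typical invariants | Number of queries |
|---|---|
| None, or implications between atoms | $\Theta(mk\log(n/k))$ |
| Mutexes, or arbitrary binary clauses | $\Theta(mn)$ |
| Parity equations | $\Theta(m2^k\log(n/k))$ |
| Exactly-one groups, transitivity, or Horn rules | $m\,(\Theta(n/k))^k$ |

The last entry means that the cost lies between $m(c_1n/k)^k$ and $m(c_2n/k)^k$ for positive constants $c_1,c_2$.

For multi-valued variables, we identify two kinds of ternary relation, *forks* and *rooted forks*. A language that defines no fork allows $O(mn)$ queries. A fork forces a cost exponential in $k$. The parameter $k$ enters the exponent of $n$ exactly when the language defines a rooted fork.

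Sec. 3 presents the task and these results, and Sec. 4 applies them to familiar invariants. Complete proofs are in the appendix.

## 2 Related Work

Action models have been learned from observed trajectories (Stern and Juba 2017) and by acting in the environment (Walsh and Littman 2008; Lamanna et al. 2021). In contrast, the interrogator of Verma et al. (2021) chooses its initial states. Their later work refines queries into simulator states (Verma et al. 2022). To our knowledge, the effect of invariants on the number of queries has not been classified.

The closest technical work is that of Bshouty et al. (2017). They learn disjunctions, and dually conjunctions, over any family $\mathcal F$ of dependent predicates, using at most $|\mathcal F|$ times the optimal number of membership queries. Our Algorithm 1 is a version of their descent through hypotheses. Hegedűs (1995) bounds the optimum for arbitrary classes through the extended teaching dimension. These results leave the growth of the optimum to be determined for each class, which is the problem we address.

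Without invariants, learning a precondition from one positive example is adaptive group testing (Hwang 1972). Kalhauge and Palsberg (2019) use binary search over sets closed under dependencies to reduce failure-inducing inputs. We use that idea for implications, and regard the first row of the table as essentially known.

Constraint acquisition (Bessiere et al. 2017) and the learnability dichotomies of Dalmau (1999) and Chen and Valeriote (2019) also concern constraint languages. There the constraints are the unknown target. Here they are known and restrict which questions can be asked.

We borrow several further tools. Hiding a target among candidates that must be tried separately goes back to Angluin (1988). Our parity algorithm uses the greedy ordering of tests from Moshkov's method, as presented by Hegedűs (1995). One construction adapts the sequential at-most-one encoding of Sinz (2005). The linear bound for multi-valued variables uses an extremal theorem of Knill (1991).

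## 3 The Legal Interrogation Task

**Agent models.** Let $D$ be a finite set with $d=|D|\ge2$. A state assigns a value in $D$ to each variable in a set $X$. An action has a precondition and an effect, both partial assignments. It is applicable in states that extend its precondition, and it overwrites the variables in its effect. For $D=\{0,1\}$ this is ground STRIPS with negative preconditions. Sec. 4 discusses relational models.

**Invariants.** A *language* $\Gamma$ is a finite set of relations on $D$. We always assume that it contains the constants, meaning all singleton unary relations, so that invariants can fix static facts. An invariant applies a relation of $\Gamma$ to a tuple of variables, with repetitions allowed. A state is *legal* if it satisfies all invariants. We write $L$ for the set of legal states, and require actions to preserve legality.

**Form of queries.** A plan outcome query consists of a state $s\in L$ and a plan. The response is the length of the longest executable prefix and the state that this prefix reaches. A *test* of action $a$ at $s$ is the query with the one-step plan $\langle a\rangle$.

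**Definition 1.** In a *legal interrogation task*, the interrogator receives the invariants, the action names, and a bound $k$ on the size of preconditions. For each action it also receives a *witness*, a legal state where that action is applicable. It must output a model that answers every legal query as the agent does.

We write $Q_\Gamma(n,m,k)$ for the optimal worst-case number of queries of a deterministic interrogator, over tasks with at most $n$ variables and $m$ actions. Computation is unrestricted, $1\le k\le n$, and implied constants may depend on $\Gamma$.

Witnesses correspond to the states that AIA retrieves from its random sample. Without them, merely finding an applicable state can take exponentially many queries even when there are no invariants.

**Definable relations.** A relation is *definable* if it can be expressed from $\Gamma$ using equality, conjunction and existential quantification. An operation on $D$ *preserves* a relation if applying it coordinatewise to tuples of the relation always gives a tuple of the relation.

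We use a standard fact (Geiger 1968; Bodnarchuk et al. 1969). A nonempty relation is definable iff it is preserved by every operation that preserves all of $\Gamma$. For a relation with $r$ tuples, it suffices to check operations of arity $r$.

**Definition 2.** A relation $\rho\subseteq D^3$ is a *fork* if there are distinct $o,v\in D$ such that

$$(o,o,o),\ (v,v,o),\ (v,o,v)\in\rho,$$

and no tuple of $\rho$ has exactly one entry different from $o$. It is a *rooted fork* if, in addition, $(o,o,o)$ is its only tuple that starts with $o$.

In a fork, changing the first variable requires changing one of the other two, and either will do. The parity equation $x\oplus y\oplus z=0$ is a fork. The relation $x=y\wedge z$ is a rooted fork, with $o=1$ and $v=0$.

### 3.1 Solving the Interrogation Task

We treat each action separately. Fix an action $a$ with witness $w$, and let $J$ be the unknown set of variables in its precondition. For $I\subseteq X$, put

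$$\Delta_I(s)=\{i\in I:s_i\ne w_i\},\qquad \Delta(s)=\Delta_X(s).$$

Then $a$ is applicable at $s$ iff $\Delta(s)\cap J=\emptyset$.

**Definition 3.** An *$I$-circuit* is an inclusion-minimal nonempty set of the form $\Delta_I(s)$ with $s\in L$.

Circuits are the smallest legal edits of the witness when variables outside $I$ may change freely. Algorithm 1 uses them in place of single-variable edits.

> **Algorithm 1: Circuit Interrogation**
>
> 1. Test $a$ at $w$. Set $I\gets X$ and $\mathcal F\gets\emptyset$.
> 2. While some $I$-circuit $C$ contains none of the sets $F\cap I$ with $F\in\mathcal F$:
>    - Test $a$ at a legal state $s$ with $\Delta_I(s)=C$.
>    - If it succeeds, set $I\gets I\setminus C$. Otherwise add $C$ to $\mathcal F$.
> 3. Return the precondition $w|_I$, with the observed changes as the effect.

**Theorem 1.** *Each of the following bounds is attained using only tests.*

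1. *If $\Gamma$ defines no fork, then $Q_\Gamma(n,m,k)\le m(1+(2d)^{d-1}n)$.*
2. *If $\Gamma$ defines no rooted fork, then $Q_\Gamma(n,m,k)\le m(1+d^{2k}n)$.*
3. *For every $\Gamma$, $Q_\Gamma(n,m,k)\le2m(en/k)^k$.*

*Proof (sketch).* Without forks, the circuits tested by Algorithm 1 that contain a given variable lie on at most $d-1$ chains. Such a family has linear size. Without rooted forks, states realizing two distinct circuits can be combined into a nontrivial edit that avoids every variable where they agree. Among $d^k+1$ such states, two agree on $J$, so some combination succeeds. The last bound enumerates preconditions.

### 3.2 Lower Bounds

A lower bound below applies to every randomized interrogator that is correct with probability at least $2/3$ on each agent. Plans may have any length.

**Theorem 2.** *For every $\Gamma$ there is a constant $c$ such that, whenever $n\ge ck$, the worst-case number of queries is at least*

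1. *$\Omega(mk\log(n/k))$ in all cases;*
2. *$\Omega(m2^k)$ if $\Gamma$ defines a fork;*
3. *$m\,(\Omega(n/k))^k$ if $\Gamma$ defines a rooted fork.*

*Proof (sketch).* Joining $k$ forks at their first variable forces the interrogator to guess $k$ binary choices simultaneously. A rooted fork simulates Horn clauses, which turn each choice into one among $\Omega(n/k)$ alternatives. Suitable effects prevent long plans from revealing anything more.

### 3.3 Classification of Invariant Languages

The two theorems give our main result.

**Corollary 1.** *Every language $\Gamma$ falls into exactly one of the following cases, and the case is decidable from $\Gamma$. The bounds hold for $n\ge ck$.*

1. *It defines no fork, and $Q_\Gamma=O(mn)$.*
2. *It defines a fork but no rooted fork, and $\Omega(m2^k)\le Q_\Gamma\le O(mn\,d^{2k})$.*
3. *It defines a rooted fork, and $Q_\Gamma=m\,(\Theta(n/k))^k$.*

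Decidability follows because there are finitely many ternary relations on $D$, and definability of each is a finite check. When preconditions are unrestricted, taking $k=\lfloor n/c\rfloor$ shows that the cost is either $O(mn)$ or $m2^{\Omega(n)}$.

For Boolean variables we obtain matching bounds in every case. Write $\mathrm{maj}$ for ternary majority and $\mathrm{xor}(x,y,z)=x\oplus y\oplus z$.

**Theorem 3.** *Let $D=\{0,1\}$. For every $\Gamma$ there is a constant $c$ such that, for $n\ge ck$, the first applicable case below gives $Q_\Gamma(n,m,k)$.*

1. *If $\Gamma$ is preserved by both $\wedge$ and $\vee$, or by both $\mathrm{maj}$ and $\mathrm{xor}$, the cost is $\Theta(mk\log(n/k))$.*
2. *If $\Gamma$ is preserved by $\mathrm{maj}$, by $x\wedge(y\vee z)$, or by $x\vee(y\wedge z)$, the cost is $\Theta(mn)$ and at most $m(n+1)$.*
3. *If $\Gamma$ is preserved by $\mathrm{xor}$, the cost is $\Theta(m2^k\log(n/k))$.*
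4. *Otherwise the cost is $m\,(\Theta(n/k))^k$.*

*The upper bounds use only tests, and the lower bounds hold for randomized interrogators.*

*Proof (sketch).* Case 1 reduces to binary search in a partial order. In case 2 the tested circuits are disjoint, and mutexes give the lower bound. In case 3 the applicable states form an affine subspace of codimension at most $k$, which we find by testing cosets. In case 4, Post's classification supplies a rooted fork.

## 4 Consequences for Planning Domains

**Mutexes and exactly-one groups.** A mutex group of any size is a conjunction of binary clauses, and these are preserved by majority. Any collection of mutex groups therefore allows $m(n+1)$ queries. The exactly-one relation $\{100,010,001\}$ is preserved by none of the operations in Theorem 3. Neither is $\{111,100,010,001,000\}$, which relates the three $\mathit{same\_box}$ atoms of three parcels. Both lie in case 4.

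**Multi-valued variables.** A majority operation maps the three tuples of Definition 2 to $(v,o,o)$, so a language that it preserves defines no fork. This covers difference constraints $x-y\le b$ on a fixed integer range, which are preserved by the median.

Mutexes between values of three-valued variables behave differently, since they define every binary relation. Impose the constraints

$$y\ne0\Rightarrow x\ne0,\qquad z\ne0\Rightarrow x\ne0,$$
$$u=0\Rightarrow x=0,\qquad u=1\Rightarrow y\ne0,\qquad u=2\Rightarrow z\ne0.$$

Quantifying out $u$ gives a rooted fork.

**Relational models.** Our upper bounds need only that $L$ is definable, so they also apply to its projections. Fix a grounding of an action schema with distinct objects and a witness for it. Project $L$ onto the atoms that this grounding can mention. The bounds then hold with $n$ equal to the number of instantiated predicates, however many objects there are. If legality is invariant under renaming objects, the learned schema is correct for every renaming of that grounding. The Boolean lower bounds already hold for predicates and actions without parameters.

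## 5 Conclusion

When queries must start in legal states and witnesses are given, the linear bound for agent interrogation holds exactly for the languages that define no fork. A bound of the form $f(k)\,\mathrm{poly}(n,m)$ holds exactly for those that define no rooted fork.

These are worst-case statements about languages, and a particular domain may be easier than its language. We have counted queries and have not bounded the time needed to choose them. For multi-valued variables, matching bounds within the first two cases of Corollary 1 remain open.

## Appendix A: Proofs

### A.1 Upper Bounds

Fix $a$, $w$ and $J$ as in Sec. 3.1, and let $L_a$ be the set of legal states where $a$ is applicable.

**Lemma 1.** *Suppose that $L_a$ is known and $a$ has been tested at $w$. Suppose also that every variable that is not constant on $L_a$ has differed from $w$ in some successful test. Then one can output an action that agrees with $a$ on all legal states.*

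*Proof.* Let $I$ be the set of variables constant on $L_a$. Since $J\subseteq I$, the precondition $w|_I$ selects exactly $L_a$ from $L$.

Include the effect $i:=v$ iff some test changed variable $i$ to $v$. Every included effect is a true effect. If a true effect $i:=v$ is omitted, then $i$ had value $v$ before every successful test. By assumption, $i$ then equals $v$ throughout $L_a$, so the omission changes nothing. ∎

Since actions preserve legality, agreement of each action on legal states implies agreement on all legal queries.

For an $I$-circuit $C$, let

$$L(I,C)=\{u\in L:\Delta_I(u)\subseteq C\}.$$

This set is definable, because it is obtained by fixing variables to constants. By minimality of $C$, it has the following *all-or-nothing property*: if $u\in L(I,C)$ agrees with $w$ at one variable of $C$, then it agrees with $w$ on all of $I$.

A *label* at variable $i$ is an inclusion-minimal definable subset of $D$ that contains $w_i$ and some other value. Intersections of definable sets are definable, so two distinct labels share only $w_i$. Hence there are at most $d-1$ labels at $i$.

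An $I$-circuit $C$ *carries* the label $E$ at $i\in C$ if $E\subseteq\{u_i:u\in L(I,C)\}$. The latter set is definable and contains $w_i$ and another value. Thus $C$ carries a label at each of its variables.

**Lemma 2.** *Suppose that $\Gamma$ defines no fork. Let $I'\subseteq I$, let $C$ be an $I$-circuit, and let $C'$ be an $I'$-circuit. If they carry the same label $E$ at some $i\in C\cap C'$, then $C'\subseteq C$.*

*Proof.* Suppose that $j\in C'\setminus C$. Put $o=w_i$ and choose $v\in E\setminus\{o\}$. Choose $s\in L(I,C)$ and $t\in L(I',C')$ with $s_i=t_i=v$.

Let $\rho$ consist of all triples $(u_i,p_i,q_i)$ such that

- $u\in L$, $p\in L(I',C')$ and $q\in L(I,C)$;
- $p_j=u_j$;
- $q$ agrees with $u$ on $I'\setminus C'$, and $q_i\in E$.

This relation is definable. The choices $(u,p,q)=(w,w,w)$, $(t,t,w)$ and $(s,w,s)$ show that it contains $(o,o,o)$, $(v,v,o)$ and $(v,o,v)$. The last choice uses $s_j=w_j$, which holds because $j\in I\setminus C$.

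If $q_i=o$, then $q$ agrees with $w$ on $I$, and so $u\in L(I',C')$. The all-or-nothing property then gives

$$u_i=o\iff u_j=w_j\iff p_j=w_j\iff p_i=o.$$

Hence $\rho$ contains neither $(x,o,o)$ nor $(o,x,o)$ for any $x\ne o$.

Since $\rho$ is not a fork, it must contain $(o,o,z)$ for some $z\ne o$. The set $\{z:\rho(o,o,z)\}$ is therefore a definable subset of $E$ containing $o$ and another value. By minimality it equals $E$, so $(o,o,v)\in\rho$. Now define

$$\rho'(x,y,z)\iff\rho(x,y,z)\wedge\rho(z,o,x).$$

This relation contains $(o,o,o)$, $(v,v,o)$ and $(v,o,v)$. Its second conjunct excludes $(o,o,z)$ for $z\ne o$. Thus $\rho'$ is a definable fork, a contradiction. ∎

**Lemma 3.** *Suppose that $\Gamma$ defines no rooted fork. Let $s,t\in L$ be such that $C=\Delta_I(s)$ and $C'=\Delta_I(t)$ are distinct $I$-circuits. Put $K=\{i\in I:s_i=t_i\}$. Then some $u\in L$ agrees with $w$ on $K$ and has $\Delta_I(u)\ne\emptyset$.*

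*Proof.* Suppose instead that every legal state agreeing with $w$ on $K$ agrees with $w$ on $I$. Applying this to $s$ gives a variable $i\in K\cap C$. Put $o=w_i$ and $v=s_i=t_i$. Note that $i\in C'$, that $I\setminus(C\cup C')\subseteq K$, and that $C\setminus C'$ and $C'\setminus C$ are both nonempty.

Let $\rho$ consist of all triples $(p_i,q_i,q'_i)$ such that $p,q\in L(I,C)$, $q'\in L(I,C')$, and some $u\in L$ satisfies

$$u=p\text{ on }K,\qquad u=q\text{ on }C\setminus C',\qquad u=q'\text{ on }C'\setminus C.$$

This relation is definable. The choices $(u,p,q,q')=(w,w,w,w)$, $(s,s,s,w)$ and $(t,s,w,t)$ give $(o,o,o)$, $(v,v,o)$ and $(v,o,v)$.

If $p_i=o$, then $p=w$ on $I$. Hence $u=w$ on $K$, and by our supposition $u=w$ on $I$. Each of $q$ and $q'$ now agrees with $w$ at a variable of its circuit, so $q_i=q'_i=o$.

Conversely, suppose that $q_i=q'_i=o$. Then $u=w$ on $C\setminus C'$ and on $C'\setminus C$. Also $u=p=w$ on $I\setminus(C\cup C')$. Thus $\Delta_I(u)\subseteq C\cap C'\subsetneq C$, so $\Delta_I(u)=\emptyset$ and $p_i=u_i=o$.

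A tuple of $\rho$ therefore starts with $o$ iff its other two entries are $o$. So $\rho$ is a rooted fork, a contradiction. ∎

We also use the following result (Knill 1991, Theorem 3.8.1). Let $h\ge2$, and let $\mathcal G$ be a family of subsets of an $n$-element set. If no element lies in more than $h$ pairwise incomparable members of $\mathcal G$, then $|\mathcal G|\le(2h)^{h-1}n$.

**Proof of Theorem 1.**

*Part 1.* Run Algorithm 1. A successful test changes no variable of $J$, so $J\subseteq I$ throughout. Every set in $\mathcal F$ meets $J$. No set is tested twice, because a successful set is removed from $I$ and a failed set is excluded by the loop condition. Hence the algorithm terminates.

At termination, consider $s\in L$. If $\Delta_I(s)=\emptyset$, then $a$ is applicable at $s$. Otherwise $\Delta_I(s)$ contains an $I$-circuit, and hence contains $F\cap I$ for some $F\in\mathcal F$. This set meets $J$, so $a$ is not applicable. Thus $L_a$ is known. Every variable outside $I$ differed from $w$ in a successful test, so the output is correct by the argument of Lemma 1.

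Fix a variable $i$. Assign to each tested circuit containing $i$ a label that it carried at $i$ when it was tested. Since $I$ only shrinks, Lemma 2 shows that circuits with the same label form a chain. So at most $d-1$ pairwise incomparable tested circuits contain $i$. Knill's theorem with $h=d$ bounds the number of iterations by $(2d)^{d-1}n$.

*Part 2.* Test $w$, set $I=X$, and proceed in rounds while $I\ne\emptyset$.

- If there are at most $d^k$ $I$-circuits, test one state realizing each.
- Otherwise, choose states realizing $d^k+1$ distinct $I$-circuits. For each pair, test the state supplied by Lemma 3.

At the first success, say at $u$, remove $\Delta_I(u)$ from $I$ and start a new round. If a round has no success, stop. As before, $J\subseteq I$ throughout.

In a round of the second kind, two of the chosen states agree on $J$. The state supplied for that pair agrees with $w$ on $J$, so the round has a success. Consequently the procedure stops only when every $I$-circuit meets $J$. Then $L_a=\{s\in L:\Delta_I(s)=\emptyset\}$, and Lemma 1 applies. There are at most $n$ rounds, each with at most $\binom{d^k+1}{2}\le d^{2k}$ tests.

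*Part 3.* The precondition is $w|_J$, so there are at most $\sum_{j\le k}\binom nj\le(en/k)^k$ candidates. While two remaining candidates disagree at a legal state, test that state. Each test eliminates a candidate, and at the end $L_a$ is known. At most $n+1\le(en/k)^k$ further tests meet the conditions of Lemma 1. ∎

### A.2 Lower Bounds

Fix invariants, a legal state $w$, and $N$ *candidates*. These are preconditions of size at most $k$ that hold at $w$ and are pairwise inequivalent on $L$. In a sequence of tests of an unknown candidate, call a test *informative* if the candidates consistent with earlier answers disagree on it.

**Lemma 4.** *Suppose that one fixed answer, success or failure, occurs at most $b$ times among the informative tests of every sequence. We allow $b=\infty$. Let $\lambda$ be the least nonnegative integer with $\sum_{j\le b}\binom{\lambda}{j}\ge N/2$. Then interrogating an agent with $m$ actions requires at least $m\lambda/6$ queries, even with randomization.*

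*Proof.* Give each action an independent, uniformly random candidate as its precondition. Let its effect set the entire state to $w$, and let $w$ be its witness. If the first action of a plan succeeds, the whole plan succeeds and ends in $w$. Each query is therefore determined by a single test of its first action.

Suppose that an interrogator makes at most $T$ queries. Some action is tested at most $T/m$ times in expectation. By Markov's inequality, it is tested more than $h=\lfloor6T/m\rfloor$ times with probability at most $1/6$. So, with probability at least $1/2$, its precondition is identified with at most $h$ tests.

Fix the random bits and the other preconditions so that this remains true. At least $N/2$ candidates then reach distinct leaves of a decision tree within $h$ tests. Delete the uninformative tests, and pad each answer sequence to length $h$ with the unrestricted answer. No sequence was a prefix of another, so the padded strings are distinct. Each contains the restricted answer at most $b$ times. Hence $\sum_{j\le b}\binom hj\ge N/2$, and $\lambda\le6T/m$. ∎

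The large effects in this proof are inessential. With one extra variable and one extra precondition entry, each action could instead consume a shared token and change nothing else.

Taking $b=\infty$ gives $\lambda\ge\log_2N-1$. If every legal state satisfies either all candidates or at most one, then we may take $b=1$, which gives $\lambda\ge N/2-1$.

In the constructions below we impose fixed definable relations as invariants. Each use is replaced by its definition, which adds $O(1)$ variables, and equalities are removed by identifying variables. The witness is extended to the added variables.

**Proof of Theorem 2.**

*Part 1.* Use no invariants, and take the candidates $w|_J$ with $|J|=k$. There are $\binom nk\ge(n/k)^k$ of them, so $\lambda\ge k\log_2(n/k)-1$.

*Part 2.* Let $\rho$ be a fork, and impose $\rho(x,y_j,z_j)$ for $j=1,\dots,k$. The witness gives all these variables the value $o$. A candidate requires, for each $j$, one chosen condition from $y_j=o$ and $z_j=o$. This gives $2^k$ candidates and uses $O(k)$ variables.

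In a legal state with $x=o$, we have $y_j=o$ iff $z_j=o$. Such a state satisfies all candidates or none. In a legal state with $x\ne o$, at most one of $y_j,z_j$ equals $o$ for each $j$. Such a state satisfies at most one candidate. Every candidate has a state of the latter kind, built from $(v,v,o)$ and $(v,o,v)$, so the candidates are inequivalent.

Lemma 4 gives $\lambda\ge2^{k-1}-1$. Part 1 covers $k=1$.

*Part 3.* Let $\rho$ be a rooted fork. Call a variable *true* when its value is $o$, and define

$$H(x,y,z)\iff\exists y',y'',z',z''\ \ \rho(x,y',z')\wedge\rho(y,y',y'')\wedge\rho(z,z',z'').$$

If $H$ holds and $y,z$ are true, then $y',z'$ are true, and so is $x$. Thus $H$ enforces the Horn clause $y\wedge z\to x$.

Conversely, every tuple in $\{o,v\}^3$ that satisfies this clause belongs to $H$. For $(y',y'',z',z'')$, take $(o,y,o,z)$ if $x=o$, take $(v,o,o,z)$ if $x=y=v$, and take $(o,y,v,o)$ if $x=z=v$. We can therefore impose such clauses while retaining all their $\{o,v\}$-valued solutions. The clause $y\to x$ is imposed by $H(x,y,y)$.

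Take variables $z$, $x_{j,h}$ and $y_{j,h}$ for $j\le k$ and $h\le r$. For all indices in range, impose

$$x_{j,h}\to y_{j,h},\qquad y_{j,h}\to y_{j,h+1},\qquad y_{j,h}\wedge x_{j,h+1}\to z,\qquad z\to x_{j,h}.$$

The witness makes all these variables true. For each $\sigma\in\{1,\dots,r\}^k$, take the candidate requiring $x_{j,\sigma_j}$ to be true for every $j$.

If two variables $x_{j,h}$ with the same $j$ are true, then $z$ is true and all candidates hold. Otherwise at most one candidate holds. Moreover, each candidate $\sigma$ holds alone in some legal state: make $z$ false, make $x_{j,h}$ true iff $h=\sigma_j$, and make $y_{j,h}$ true iff $h\ge\sigma_j$.

The construction uses $O(kr)$ variables, so for large enough $c$ we can take $r=\Omega(n/k)$ with $r\ge4$. Lemma 4 gives $\lambda\ge r^k/2-1\ge r^k/4$. At least $mr^k/24\ge m(r/24)^k$ queries are needed. ∎

### A.3 Boolean Languages

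From now on $D=\{0,1\}$ and $n\ge4k$. We first prove the three remaining upper bounds.

**Lemma 5.** *In case 1 of Theorem 3, $O(k\log(n/k))$ tests per action suffice.*

*Proof.* Let $\mathcal R$ be a family of sets $\Delta(s)$, with $s\in L$, that contains $\emptyset$ and is closed under union and intersection. By Birkhoff (1937), its union splits into partially ordered blocks such that the members of $\mathcal R$ are exactly the unions of down-closed sets of blocks. List the blocks in a linear extension. Every prefix of the list can then be tested.

Find the shortest failing prefix by doubling and bisection. Its last block meets $J$. Delete that block and all blocks above it in the partial order. Prefixes of the shortened list are still down-closed. Resume the search after the prefix already known to succeed, and stop when the whole remaining list succeeds.

A member of $\mathcal R$ avoids $J$ iff it contains no deleted block. Also, the successful test of the remaining list covers every member that avoids $J$. There are at most $k+1$ searches. A search that advances by $g\ge1$ blocks costs $O(1+\log g)$ tests, and the advances sum to at most $n$. By concavity, the total is $O(k\log(n/k))$.

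If $\mathrm{maj}$ and $\mathrm{xor}$ preserve $L$, then $\Delta(\mathrm{maj}(w,s,t))$ is the intersection of $\Delta(s)$ and $\Delta(t)$, and $\Delta(\mathrm{xor}(w,s,t))$ is their symmetric difference. We may therefore take $\mathcal R=\{\Delta(s):s\in L\}$.

If $\wedge$ and $\vee$ preserve $L$, apply the procedure once to the legal states above $w$ and once to those below $w$. This determines $L_a$, because $\Delta(s)=\Delta(s\vee w)\cup\Delta(s\wedge w)$.

In both situations, Lemma 1 applies after a test at $w$. ∎

**Lemma 6.** *In case 2 of Theorem 3, Algorithm 1 makes at most $n+1$ tests.*

*Proof.* Let $C=\Delta_I(s)$ be an $I$-circuit, and let $t\in L$. We claim that $C\cap\Delta(t)=\Delta_I(u)$ for some $u\in L$.

For majority, take $u=\mathrm{maj}(w,s,t)$. If $x\wedge(y\vee z)$ preserves $L$, then so does $\wedge$. The set $\Delta_I(s\wedge w)$ consists of the variables of $C$ where $w$ is $1$. By minimality, $w$ is constant on $C$. If its value there is $1$, take $u=w\wedge(s\vee t)$. If it is $0$, take $u=s\wedge(w\vee t)$. The remaining operation is dual.

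By the claim and minimality, any set $\Delta(t)$ that meets $C$ contains $C$. Now suppose that $C$ was tested, and that a later tested circuit $\Delta_{I'}(t)$ meets it. Then $C$ failed, since otherwise it would have been removed from $I$. But $\Delta_{I'}(t)\supseteq C\cap I'$, contrary to the loop condition. The tested circuits are therefore disjoint, and there are at most $n$ of them. ∎

**Lemma 7.** *If $\mathrm{xor}$ preserves $\Gamma$, then $O(2^k\log(n/k))$ tests per action suffice.*

*Proof.* Translate states by $w$, so that $L$ is a vector space over $\mathbb F_2$ and $w=0$. Each possible precondition selects a subspace of codimension at most $k$ in $L$. Let $\mathcal V$ be the set of these subspaces that are consistent with the answers so far. Initially $|\mathcal V|\le(en/k)^k$.

Maintain a subspace $U$, initially $\{0\}$, all of whose nonzero points have failed. Each member of $\mathcal V$ meets $U$ only in $0$. It follows that $|U|\le2^k$ and that each member meets each coset of $U$ at most once.

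At the start of a round, let $p(z)$ be the fraction of members of $\mathcal V$ that contain $z$. The values of $p$ on a coset sum to at most $1$. Call $z$ *heavy* if $p(z)>3/4$.

Suppose first that every coset has a heavy point. Then all other points have $p<1/4$. The sum of two heavy points has $p>1/2$, so it is heavy. The heavy points thus form a subspace $W$ complementary to $U$. A member of $\mathcal V$ that does not contain $W$ misses at least half of $W$. The average of $1-p$ on $W$ is below $1/4$, so more than half of the members contain $W$. Any such member equals $W$, since it meets each coset at most once. Hence $|\mathcal V|=1$, and $L_a$ is known.

Otherwise, choose a coset with no heavy point. It differs from $U$ because $0$ is heavy. Test its points in nonincreasing order of $p$ until one succeeds.

- If none succeeds, enlarge $U$ by this coset. This doubles $|U|$, so all such rounds together cost less than $2^k$ tests.
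- If the $g$-th test succeeds, then $|\mathcal V|$ is divided by at least $f=\max(4/3,g)$. Since $g\le2^k$, we have $g\le2(2^k/k)\log_2f$.

The logarithms $\log_2 f$ sum to at most $k\log_2(en/k)$. So $L_a$ is found within $2^k+2^{k+1}\log_2(en/k)$ tests.

Finally, each variable that is not constant on $L_a$ equals $1$ on half of $L_a$. By averaging, we can repeatedly choose a point of $L_a$ that covers at least half of the uncovered such variables. At most $\log_2n+2$ further tests, including one at $w$, meet the conditions of Lemma 1. This is within the stated bound. ∎

**Proof of Theorem 3.**

*Case 1.* Combine Lemma 5 with part 1 of Theorem 2.

*Case 2.* Lemma 6 gives the upper bound. For the lower bound, we build pairwise mutexes on $N$ variables using at most $2N+2$ variables in total. Two shared variables supply the constants.

Since case 1 does not apply, there are $R\in\Gamma$ and $s,t\in R$ with $s\vee t\notin R$ or $s\wedge t\notin R$. Substitute constants at the positions where $s$ and $t$ agree. Substitute $x$ where their values are $(1,0)$, and $y$ where they are $(0,1)$. The resulting binary relation contains $10$ and $01$ and is not full. It is therefore $\neg(x\wedge y)$, $x\vee y$, or $x\ne y$. The first is a mutex, and the second is a mutex with the truth values exchanged.

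Suppose that it is $x\ne y$. Then neither $\wedge$ nor $\vee$ preserves $\Gamma$, so the operation in case 2 must be $\mathrm{maj}$. Since case 1 does not apply, $\mathrm{xor}$ does not preserve $\Gamma$. Choose $R'\in\Gamma$ and $s^1,s^2,s^3\in R'$ whose xor is outside $R'$, and let $u\in R'$ be their majority. At each position, at most one $s^j$ differs from $u$.

Let $S(x_1,x_2,x_3)$ assert that $u$ remains in $R'$ after flipping, for each $j$ with $x_j=1$, the positions where $s^j$ differs from $u$. This is a single $R'$-constraint on literals and constants. It contains $000,100,010,001$ but not $111$. It is also preserved by majority, so it omits one of $110,101,011$. Fixing the corresponding coordinate to $0$ gives a mutex. One negated copy of each variable, enforced by $\ne$, supplies all the literals needed.

Now impose pairwise mutexes on $x_1,\dots,x_N$, where $N=\lfloor(n-2)/2\rfloor$. Take the witness with all $x_i=0$ and the $N$ candidates $x_i=0$. Each legal state violates at most one candidate, and each candidate can be violated. At most one informative test fails, so Lemma 4 gives $\Omega(mn)$.

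For the last two cases we use Post's classification (Post 1941), in the following form. Suppose that $\Gamma$ contains the constants and is preserved by none of the three operations in case 2. Then the operations preserving $\Gamma$ are exactly those generated by $\mathrm{xor}$, those generated by $\wedge$, those generated by $\vee$, or the projections. Accordingly, $\Gamma$ defines all affine relations, all Horn relations, all dual Horn relations, or all relations.

*Case 3.* Lemma 7 gives the upper bound. By Post's classification, $\Gamma$ defines all affine relations.

For an integer $b\ge2$, take variables $x_\ell$ and $y_{j,\ell}$ for $\ell\in\mathbb F_2^b$ and $j\le k$. Impose $x_0=0$ and $y_{j,\ell}=y_{j,0}+x_\ell$. For each $\ell$ of weight at least two, also impose $x_\ell=x_{\ell'}+x_{\ell+\ell'}$, where $\ell'$ is the unit vector at the first nonzero position of $\ell$. The solutions are parameterized by $(\alpha,\beta)\in\mathbb F_2^b\times\mathbb F_2^k$, through

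$$x_\ell=\ell\cdot\alpha,\qquad y_{j,\ell}=\beta_j+\ell\cdot\alpha.$$

There are $O(k2^b)$ equations with at most three variables each, so we can take $b=\Theta(\log(n/k))$. The witness is the zero solution.

For each $k\times b$ matrix $M$ with rows $\ell_1,\dots,\ell_k$, take the candidate requiring $y_{j,\ell_j}=0$ for all $j$. It holds iff $\beta=M\alpha$, so these $2^{kb}$ candidates are inequivalent. If $\alpha$ lies in the span of the vectors $\alpha$ from earlier successful tests, then $M\alpha$ is known and the test is uninformative. At most $b$ informative tests can therefore succeed. In Lemma 4,

$$2^{kb-1}\le\sum_{j\le b}\binom{\lambda}{j}\le\binom{\lambda+b}{b}\le\left(\frac{e(\lambda+b)}{b}\right)^b.$$

Hence $\lambda\ge b(2^{k-1}/e-1)$. We also have $\lambda\ge kb-1$, which covers $k\le2$. Together these give $\lambda=\Omega(2^kb)$, as required.

*Case 4.* By Post's classification, $\Gamma$ defines the Horn relation $x=y\wedge z$ or the dual Horn relation $x=y\vee z$. Both are rooted forks. Part 3 of Theorem 1 and part 3 of Theorem 2 give the matching bounds. ∎
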